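# Ranked Slots Across Nests: An Approximation Scheme for Assortment and Display Optimization Under the Nested Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to choose products, prices from finite menus and display slots when customers follow the nested logit model and all nests compete for the same slots. The preference weight of a product may depend on its slot in any way, provided that it does not increase as the product moves down the list. For any fixed number of nesting levels, with dissimilarity parameters in $(0,1]$ and the no purchase option outside the nests, we give a deterministic polynomial-time approximation scheme. Under the usual two-level model, it obtains a $1-\epsilon$ fraction of the optimal expected revenue in time $I^{O(\epsilon^{-1}\log \epsilon^{-1})}$, where $I$ is the input length. This exponent is optimal up to the logarithm under the gap exponential time hypothesis. The scheme rests on a general allocation theorem. If bidders with fractionally subadditive valuations agree on the ranking of the items, then welfare maximization has a polynomial-time approximation scheme that uses only value queries. Without this agreement, polynomially many value queries are known to guarantee only about a $c^{-1/2}$ fraction of the optimal welfare with $c$ items.

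---

A limit on the size of an assortment usually comes from a physical display, such as a shelf or a page of search results. A cardinality constraint describes this display by counting its slots, which treats the slots as interchangeable. In practice, a product at the top of a page draws more demand than the same product at the bottom. Product categories therefore compete for the good slots, and giving a good slot to a category changes which of its products are worth showing. Under the multinomial logit model, the resulting problem can be solved exactly. Under the nested logit model, Feldman and Topaloglu (2015) give an exact method when the slots are identical, but their method relies on summarizing the capacity used by a nest with one number.

In this paper, we consider slots that are ranked from best to worst and shared by all nests. We decide which products to show, which price to charge for each one and which slot each one occupies. The only restriction on the position effects is that moving a product to a better slot does not lower its preference weight. Different products may lose visibility at entirely different rates. The goal is to maximize the expected revenue from a customer.

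We show that this problem has a polynomial-time approximation scheme (PTAS) for any fixed number of nesting levels. As is standard, we assume that the dissimilarity parameters lie in $(0,1]$ and that a customer who enters a nest makes a purchase. As far as we know, no approximation scheme was available even with two levels, fixed prices and preference weights that factor into a product term and a slot term.

**Main Contributions.** Our central result concerns the allocation of $c$ ranked slots among $m$ agents. Suppose that each agent has a fractionally subadditive valuation, and that replacing a slot with a better one never lowers the value of a bundle. We show how to obtain a $1-\epsilon$ fraction of the optimal welfare in polynomial time for fixed $\epsilon$, using only value queries. The agents may otherwise have unrelated valuations, and the answers to the queries may be approximate. We then show that the value of a set of slots to a nest has these two properties at every level of the nesting tree. Applying the allocation theorem recursively gives the PTAS.

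The main obstacle is the dimension of the capacity. Grouping the slots by rank leaves about $\epsilon^{-1}\log c$ classes, and a dynamic program that tracks the remaining slots in each class has quasi-polynomially many states. Rounding the states after each nest does not help, since the errors accumulate. We place the nests at the leaves of a binary tree by hashing and construct budgets that split *exactly* at every node, yet take only a constant number of bits per class for fixed $\epsilon$. The cost is that each nest gives up its slots in each class with a small probability.

We complement the scheme with three lower bounds for the two-level model. The problem is strongly NP-hard even when the preference weights depend only on the slot. Under the gap exponential time hypothesis (Gap-ETH), the exponent $\epsilon^{-1}\log\epsilon^{-1}$ cannot be reduced to $o(\epsilon^{-1})$. Finally, if the products may disagree on the ranking of the slots, then there is no PTAS unless P = NP.

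**Related Literature.** Davis et al. (2014) solve the unconstrained assortment problem under the nested logit model, and Li et al. (2015) allow any number of levels. Gallego and Topaloglu (2014) constrain each nest separately. The closest work to ours is Feldman and Topaloglu (2015), who build candidate assortments for each nest and combine them through a multiple choice knapsack problem. We keep this plan, but our knapsack problem has logarithmically many constraints. Désir et al. (2022) and Segev (2022) give fully polynomial-time approximation schemes under one space constraint. Pham and Mai (2026) handle general linear constraints by branch-and-cut.

Abeliuk et al. (2016) and Sumida et al. (2021) solve problems with slot-dependent preference weights under the multinomial logit model. Gallego et al. (2020), Aouad and Segev (2021) and El Housni and Udwani (2023) study a different position effect, where each customer views a random subset of the slots. Our results do not cover those models.

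In combinatorial auctions without a common ranking, value queries yield a $1-1/e$ guarantee for submodular valuations (Vondrák 2008). Mirrokni et al. (2008) show that this is best possible with polynomially many value queries, and that a guarantee of $c^{-1/2+\epsilon}$ for fractionally subadditive valuations requires exponentially many. With the stronger demand queries, Feige (2009) obtains $1-1/e$ for the latter class. We are not aware of an earlier approximation scheme for either class under a common ranking.

Several of our tools are borrowed. Geometric grouping and the enumeration of monotone sequences are familiar from Chekuri and Khanna (2005) and Chakrabarty and Swamy (2019). Splitting a solution into balanced parts to shrink a dynamic program appears in Bringmann (2017) and Jansen and Rohwedder (2023). Brinkop et al. (2025) give approximation schemes with slightly violated capacities for integer programs with a fixed number of constraints. Our lower bounds use geometrically spaced revenues and weights, as in Désir et al. (2022). To our knowledge, the budget construction in Section 4 is new.

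**Organization.** Section 1 formulates the problem and states the two main theorems. Section 2 reduces the display problem to slot allocation. Section 3 builds a small collection of candidate requests for slots, and Section 4 shows how to combine them. Section 5 completes the approximation scheme. Section 6 gives the lower bounds, and Section 7 concludes.

## 1 Problem Formulation

In this section, we describe the display problem and the allocation problem behind it. The $n$ products are the leaves of a rooted tree of depth $d$. The internal nodes other than the root are the nests, and $\mathrm{ch}(k)$ denotes the children of node $k$. The cases $d=1$ and $d=2$ are the multinomial logit model and the usual nested logit model.

The slots are indexed by $[c]=\{1,\ldots,c\}$, with slot 1 being the best. Product $j$ has a finite menu of prices. If we show it at price $p$ in slot $s$, then it has revenue $r_{jp}\ge 0$ and preference weight $v_{jps}\ge 0$. We assume that
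$$v_{jp1}\ge v_{jp2}\ge\cdots\ge v_{jpc}\qquad\text{for all } j,p. \tag{1}$$
This includes weights of the form $v_{jp}\,\theta_s$ with nonincreasing visibilities $\theta_s$. Weights that do not depend on $s$ give a cardinality constraint across nests.

A *display* $x$ is a set of triples $(j,p,s)$ in which each product and each slot appears at most once. Slots may stay empty. We set $V_j(x)=v_{jps}$ and $R_j(x)=r_{jp}$ if $(j,p,s)\in x$, and we set both to zero if product $j$ is not shown. Nest $k$ has a dissimilarity parameter $\gamma_k\in(0,1]$, and we define
$$U_k(x)=\sum_{l\in \mathrm{ch}(k)}V_l(x),\qquad V_k(x)=U_k(x)^{\gamma_k},\qquad R_k(x)=\frac{\sum_{l\in\mathrm{ch}(k)}V_l(x)R_l(x)}{U_k(x)},$$
with $R_k(x)=0$ when $U_k(x)=0$. The no purchase option has weight $v_0>0$ and is attached to the root. We want to solve
$$z^*=\max_x\ \Pi(x),\qquad \Pi(x)=\frac{\sum_{l\in\mathrm{ch}(\mathrm{root})}V_l(x)R_l(x)}{v_0+\sum_{l\in\mathrm{ch}(\mathrm{root})}V_l(x)}. \tag{2}$$
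All data are rational and listed explicitly, and $I$ denotes the input length.

**Theorem 1** *Assume that (1) holds. For any $\epsilon\in(0,1/2]$, a deterministic algorithm finds a display $x$ with $\Pi(x)\ge(1-\epsilon)z^*$ in time $I^{O(d^3\epsilon^{-1}\log(d/\epsilon))}$.*

To describe the allocation problem, let $D[t]$ be the number of elements of a set or multiset $D$ of slots that are at most $t$. We say that $D$ *dominates* $D'$ if $D[t]\ge D'[t]$ for all $t\in[c]$. Equivalently, the elements of $D'$ can be matched to distinct elements of $D$ that are no larger. A *valuation* is a function $F:2^{[c]}\to\mathbb R_+$ with $F(\emptyset)=0$.

- The valuation is *ordered* if $F(S)\ge F(S')$ whenever $S$ dominates $S'$.
- It is *fractionally subadditive* if every $S$ has *supporting prices* $\pi_s\ge0$, $s\in S$, such that $\sum_{s\in S}\pi_s=F(S)$ and $\sum_{s\in S'}\pi_s\le F(S')$ for all $S'\subset S$.

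Monotone submodular valuations are fractionally subadditive. We use supporting prices only in the analysis. For $\rho\in(0,1]$, a *$\rho$-oracle* for $F$ receives $S$ and returns a rational number in $[\rho F(S),F(S)]$. Given valuations $F_1,\ldots,F_m$, an *allocation* is a tuple of disjoint sets $S_1,\ldots,S_m\subset[c]$, and its *welfare* is $\sum_iF_i(S_i)$. We let $\mathsf{OPT}$ be the largest welfare.

**Theorem 2** *Let $F_1,\ldots,F_m$ be ordered, fractionally subadditive valuations given by $\rho$-oracles. For any $\epsilon\in(0,1/2]$, a deterministic algorithm returns a number $Y$ with $(1-\epsilon)\rho\,\mathsf{OPT}\le Y\le\mathsf{OPT}$ and an allocation with welfare at least $\rho Y$. It makes $m(2c)^{O(1/\epsilon)}$ oracle calls and $m^{O(\log\epsilon^{-1})}(2c)^{O(\epsilon^{-1}\log\epsilon^{-1})}$ arithmetic operations.*

With exact value queries, we have $\rho=1$ and Theorem 2 is a PTAS for welfare maximization.

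## 2 Reduction to Slot Allocation

In this section, we derive Theorem 1 from Theorem 2. For a threshold $u\ge0$ and a set of slots $S$, we define
$$F_k(u,S)=\max_x\ V_k(x)(R_k(x)-u),\qquad G_k(u,S)=\max_x\sum_{l\in\mathrm{ch}(k)}V_l(x)(R_l(x)-u),$$
where $x$ ranges over displays that use only slots in $S$ and products in the subtree of $k$. The first function is defined for products and nests, and the second for nests and the root. Both are nonnegative and nonincreasing in $u$. Since different children have no products in common,
$$G_k(u,S)=\max\Big\{\sum_{l\in\mathrm{ch}(k)}F_l(u,S_l):\ \text{the sets } S_l\subset S\text{ are disjoint}\Big\}. \tag{3}$$

The next lemma expresses $F_k$ through $G_k$. It is a closed form of the linearization in Gallego and Topaloglu (2014) and Li et al. (2015). For $\mu>0$ and $y\ge0$, we write $\psi_k(\mu,y)=\mu^{1-\gamma_k}(y/\gamma_k)^{\gamma_k}$ and $u_\mu=u+(1-\gamma_k)\mu$.

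**Lemma 3** *If a display $x$ satisfies $\sum_{l\in\mathrm{ch}(k)}V_l(x)(R_l(x)-u_\mu)\ge y\ge0$, then $V_k(x)(R_k(x)-u)\ge\psi_k(\mu,y)$. Furthermore,*
$$F_k(u,S)=\max_{\mu>0}\ \psi_k\big(\mu,G_k(u_\mu,S)\big). \tag{4}$$
*If $F_k(u,S)>0$ and $x^*$ attains this value, then $\mu^*=R_k(x^*)-u$ attains the maximum in (4).*

*Proof.* We drop the index $k$ and the argument $x$. The hypothesis reads $U(R-u_\mu)\ge y$. If $U=0$, then $y=0$ and the first claim is immediate. Otherwise, the weighted inequality between arithmetic and geometric means gives
$$R-u\ \ge\ (1-\gamma)\mu+\gamma\,\frac{y}{\gamma U}\ \ge\ \mu^{1-\gamma}\Big(\frac{y}{\gamma U}\Big)^{\gamma}.$$
Multiplying by $U^\gamma$ proves the first claim. So the left side of (4) is at least the right side, with equality when the left side is zero. If the left side is positive, then $x^*$ shows that $G(u_{\mu^*},S)\ge\gamma U(x^*)\mu^*$. Since $\psi(\mu^*,\gamma U(x^*)\mu^*)=U(x^*)^\gamma\mu^*=F(u,S)$, equality holds at $\mu^*$. $\square$

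Moving a product to a better slot can lower the expected revenue by drawing demand away from other products. The next lemma shows that this effect disappears once we reoptimize.

**Lemma 4** *For every $k$ and $u\ge0$, the valuations $F_k(u,\cdot)$ and $G_k(u,\cdot)$ are ordered and fractionally subadditive.*

*Proof.* We use induction from the leaves. For a product $j$, the value $F_j(u,S)$ is the largest of zero and the numbers $v_{jps}(r_{jp}-u)$ with $s\in S$. This valuation is ordered by (1). Putting its whole value on the best slot of $S$ gives supporting prices.

Assume that the claim holds for the children of $k$ at all thresholds. If $S$ dominates $S'$, then the matching from $S'$ to $S$ turns an allocation of $S'$ into an allocation of $S$ in which each child receives a dominating set. By (3), $G_k(u,\cdot)$ is ordered. To obtain supporting prices for $G_k(u,S)$, take an optimal allocation in (3), use the supporting prices of each child, and price the unused slots at zero.

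By (4), $F_k(u,\cdot)$ is ordered as well. Suppose that $F_k(u,S)>0$, since zero prices work otherwise. Let $\pi$ be supporting prices for $y=G_k(u_{\mu^*},S)>0$. For $S'\subset S$, put $\theta=\sum_{s\in S'}\pi_s/y\in[0,1]$. Then (4) gives
$$F_k(u,S')\ge\psi_k(\mu^*,\theta y)=\theta^{\gamma_k}F_k(u,S)\ge\theta F_k(u,S).$$
Thus, the numbers $\pi_sF_k(u,S)/y$ are supporting prices for $F_k(u,S)$. $\square$

By Lemma 4, problem (3) is an instance of the problem in Theorem 2, with the slots of $S$ in their given order. It remains to discretize $\mu$ and track the losses.

*Proof of Theorem 1.* Let $\epsilon_0=\epsilon/(3d^2)$ and $\beta=1-\epsilon_0$. We claim that, for a product or nest $k$ of height $h$ and any $(u,S)$, we can compute

1. an estimate in $[\beta^{3h}F_k(u,S),\,F_k(u,S)]$, and
2. a display that is feasible for $F_k(u,S)$ and has value at least $\beta^{3h^2}F_k(u,S)$.

For $h=0$, both tasks are solved exactly by enumeration. Consider $h\ge1$.

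We first locate $\mu^*$. Let $v_{\rm lo}$ be the smaller of one and the smallest positive weight. Let $v_{\rm hi}$ be $n$ times the larger of one and the largest weight. By induction on the tree, every positive $V_k(x)$ lies in $[v_{\rm lo},v_{\rm hi}]$. Let $\Delta$ be the largest $r_{jp}-u$ over products $j$ below $k$ and prices $p$ with positive weight in some slot of $S$. If there is no such pair or $\Delta\le0$, then $F_k(u,S)=0$. Otherwise, showing one product gives $F_k(u,S)\ge v_{\rm lo}\Delta$, so that $\mu^*\in[\Delta v_{\rm lo}/v_{\rm hi},\Delta]$. Hence, the first $O(I/\epsilon_0)$ terms of the grid $\Delta,\beta\Delta,\beta^2\Delta,\ldots$ include a point of $[\beta\mu^*,\mu^*]$.

For each grid point $\mu$, we apply Theorem 2 with accuracy $\epsilon_0$ to (3) at threshold $u_\mu$. The estimates for the children serve as $\rho$-oracles with $\rho=\beta^{3(h-1)}$. Let $Y(\mu)$ be the number returned. We round each $\psi_k(\mu,Y(\mu))$ down to a rational number, losing at most a factor $\beta$, and report the largest result. By (4), it does not exceed $F_k(u,S)$. At a grid point in $[\beta\mu^*,\mu^*]$, we have $Y(\mu)\ge\beta\rho\,G_k(u_{\mu^*},S)$, because $G_k$ is nonincreasing in the threshold. So the estimate is at least $\beta^3\rho F_k(u,S)=\beta^{3h}F_k(u,S)$.

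For the second task, we take the grid point $\mu$ that gave the estimate. Its allocation has welfare at least $\rho Y(\mu)$. We compute displays for the children recursively on their allocated slots and take the union. These displays have total value at least $\beta^{3(h-1)^2}\rho Y(\mu)$ at threshold $u_\mu$. By the first part of Lemma 3, their union has value at least $\beta^{3(h-1)^2}\rho\,\beta^{3h}F_k(u,S)=\beta^{3h^2}F_k(u,S)$. This proves the claim.

At the root, define $\Delta$ as above with $u=0$ and $S=[c]$. Unless $z^*=0$, we have $z^*\in[\Delta v_{\rm lo}/(v_0+v_{\rm lo}),\Delta]$. So a grid of $O(I/\epsilon_0)$ points includes some $z\in[\beta z^*,z^*]$. For this point, an optimal display shows that $G_{\rm root}(z,[c])\ge v_0z$. Applying Theorem 2 and the claim as before, we obtain a display $x$ with
$$\sum_{l\in\mathrm{ch}(\mathrm{root})}V_l(x)(R_l(x)-z)\ \ge\ \beta^{1+6(d-1)+3(d-1)^2}v_0z\ =\ \beta^{3d^2-2}v_0z.$$
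Rearranging gives $\Pi(x)\ge\beta^{3d^2-2}z\ge\beta^{3d^2-1}z^*$. We try all grid points, evaluate each expected revenue within a factor $\beta$, and keep the best display. Its expected revenue is at least $\beta^{3d^2}z^*\ge(1-\epsilon)z^*$.

Each call makes $I^{O(1/\epsilon_0)}$ recursive calls and spends $I^{O(\epsilon_0^{-1}\log\epsilon_0^{-1})}$ additional operations. The recursion has depth $d$. Thresholds gain polynomially many bits at each level, and powers are needed only to relative precision polynomial in $\epsilon_0/I$. The stated running time follows. $\square$

## 3 Candidate Requests

In this section, we replace the $2^c$ bundles available to an agent with polynomially many candidates. All valuations from here through Section 5 are ordered and fractionally subadditive.

A *request* is a multiset $D$ of slots, where an element $s$ asks for a slot at least as good as $s$. We extend a valuation $F$ to requests by
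$$\hat F(D)=\max\{F(S):S\subset[c]\text{ is dominated by }D\}.$$
This extension is monotone under domination and agrees with $F$ on sets.

**Lemma 5** *For each request $D$, we can construct a set $S_D$, independent of $F$, with $\hat F(D)=F(S_D)$. If a random submultiset $D'$ retains each element of $D$ with probability at least $1-\theta$, then $\mathbb E\,\hat F(D')\ge(1-\theta)\hat F(D)$.*

*Proof.* Sort $D$ as $d_1\le d_2\le\cdots$. Put $s_1=d_1$ and $s_e=\max\{d_e,s_{e-1}+1\}$, and let $S_D$ consist of the $s_e$ that are at most $c$. Then $D$ dominates $S_D$. If $D$ dominates a set $\{s'_1<s'_2<\cdots\}$, then $s'_e\ge s_e$ by induction, so $S_D$ dominates this set as well. This proves the first claim.

The slots $s_e\in S_D$ for which $d_e$ is retained form a set dominated by $D'$. So $\hat F(D')$ is at least the sum of their supporting prices in $F(S_D)$. Taking expectations proves the second claim. $\square$

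The next lemma shows that we can overbook the slots slightly.

**Lemma 6** *Let $q\ge2$ be an integer, and suppose that $\sum_iD_i[t]\le(1+1/q)t$ for all $t\in[c]$. We can construct $q$ allocations whose average welfare is at least $(1-1/q)\sum_i\hat F_i(D_i)$.*

*Proof.* Merge all requests into one sorted list. For each residue modulo $q$, delete the elements whose positions have this residue. Fix $t$ and let $e=\sum_iD_i[t]$. At least $\lfloor e/q\rfloor$ of the first $e$ elements are deleted. If $e>t$, then the integer $e-t$ is at most $t/q\le e/q$. So at most $t$ surviving elements are at most $t$.

Now give slots $1,2,\ldots$ to the survivors in order. Each survivor receives a slot at least as good as it asked for. Thus, agent $i$ receives a set that dominates the surviving part of $D_i$. Each element survives for $q-1$ of the $q$ residues, and Lemma 5 completes the proof. $\square$

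To build the candidates, fix $\delta\in(0,1/16]$ and let $b_g=(1+\delta)^{g-1}$. Let $L$ be the largest index with $b_L\le c$, so that $L=O(\delta^{-1}\log 2c)$. Slot $s$ has *class* $g$ if $b_g\le s<b_{g+1}$. A vector $y\in\mathbb Z_+^L$ stands for the request $D^y$ with $y_g$ copies of $\lceil b_g\rceil$ for each $g$. If slot $t$ has class $g$, then
$$D^y[t]=y_1+\cdots+y_g\qquad\text{and}\qquad b_g\le t. \tag{5}$$

Consider the vectors whose partial sums $y_1+\cdots+y_g$ all belong to $\{0,\lfloor b_1\rfloor,\ldots,\lfloor b_{L+1}\rfloor\}$. We let $\mathcal A$ consist of these vectors and all vectors obtained from them by setting some coordinates to zero.

**Lemma 7** *We have $|\mathcal A|\le8^L$. Furthermore, there are $y^*_1,\ldots,y^*_m\in\mathcal A$ with $\sum_i\hat F_i(D^{y^*_i})\ge\mathsf{OPT}$ and*
$$\sum_i(y^*_{i1}+\cdots+y^*_{ig})\le(1+\delta)^2b_g\qquad\text{for all } g\in[L]. \tag{6}$$

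*Proof.* There are at most $\binom{2L+1}{L}\le4^L$ nondecreasing sequences of length $L$ with $L+2$ possible values. There are $2^L$ ways to set coordinates to zero.

Take an optimal allocation, and let $e_{ig}$ be the number of slots of class at most $g$ that agent $i$ receives. If $e_{ig}>0$, replace it with $\lfloor b\rfloor$, where $b$ is the smallest of $b_1,\ldots,b_{L+1}$ that is at least $e_{ig}$. The new number lies in $[e_{ig},(1+\delta)e_{ig}]$, and the sequence remains nondecreasing in $g$. Let $y^*_i$ have these partial sums. By (5), $D^{y_i^*}$ dominates the bundle of agent $i$. Fewer than $(1+\delta)b_g$ slots have class at most $g$, which gives (6). $\square$

## 4 Combining the Candidates

In this section, we choose one candidate for each agent subject to $L$ capacity constraints. Since $L$ is logarithmic in $c$, we can afford a running time that is exponential in $L$, but only if the base does not grow with $m$ or $c$.

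We work with a finite nonempty set $\mathcal C\subset\mathbb Q_+^L$ that is closed under setting coordinates to zero. The positive entries of its vectors are at least $a_{\min}\in(0,1]$. Agent $i$ has a profit function $f_i:\mathcal C\to\mathbb Q_+$ with $f_i(0)=0$. A *selection* is a tuple $(a_1,\ldots,a_m)\in\mathcal C^m$. We use $\circ$ for the coordinatewise product and $\mathbf 1$ for the vector of ones.

**Theorem 8** *Let $\sigma\le1/2$ be a power of $1/2$ and $K=\log_2(8/\sigma)$. In $\big(m|\mathcal C|/(\sigma a_{\min})\big)^{O(K)}\sigma^{-O(L)}$ operations, we can compute a list of selections with the following property. For every selection with $\sum_ia^*_i\le\mathbf 1$, there are random vectors $\chi_i\in\{0,1\}^L$ with $\mathbb P\{\chi_{ig}=1\}\ge1-\sigma$ for all $i,g$, and a selection in the list, such that*
$$\sum_ia_i\le\sum_ia_i^*+\sigma\mathbf 1\qquad\text{and}\qquad\sum_if_i(a_i)\ge\mathbb E\sum_if_i(\chi_i\circ a_i^*).$$

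Section 4.1 gives the algorithm. Section 4.2 defines the vectors $\chi_i$, and Section 4.3 shows that the algorithm does at least as well as the selection $(\chi_i\circ a^*_i)$.

### 4.1 Dynamic Program

We set
$$\eta=\frac{\sigma^3}{256},\qquad \xi=\frac{\sigma\eta}{4},\qquad \Lambda=\frac{7}{\sigma\xi},\qquad T=\Big\lceil\log_2\max\Big\{\frac1{a_{\min}},\frac{4m}{\sigma}\Big\}\Big\rceil.$$
The *level* $\lambda$ of a number $a\ge a_{\min}$ is the smallest integer $t\ge0$ with $2^ta\ge\eta$, so $\lambda\le T$. Its *height* $h$ is $2^\lambda a$ rounded up to a multiple of $\xi$. We put $\bar a=2^{-\lambda}h$ and $\bar 0=0$, and we round vectors coordinatewise. Since $2\eta$ is a multiple of $\xi$,
$$a\le\bar a\le(1+\sigma/4)\,a,\qquad\text{and}\qquad h\le2\eta\ \text{ whenever }\lambda\ge1. \tag{7}$$
It helps to picture $\bar a$ as the area of a rectangle with width $2^{-\lambda}$ and height $h$.

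We give each agent an *address* $\omega_i\in\{0,1\}^T$ by evaluating a polynomial of degree at most $K$, over the field with $2^T$ elements, at $m$ fixed distinct points. For a uniformly random polynomial, the addresses are uniform and any $K+1$ of them are independent (Wegman and Carter 1981). The algorithm tries all $2^{T(K+1)}$ polynomials.

Consider the binary tree whose nodes at depth $t$ are the strings $w\in\{0,1\}^t$. Agent $i$ *lies in* $w$ if $w$ is a prefix of $\omega_i$. The states at depth $t$ are
$$\mathcal B_t=\Big\{\bar a^1+\cdots+\bar a^K+2^{-t}\xi\,y\ :\ a^1,\ldots,a^K\in\mathcal C,\ \ y\in\mathbb Z_+^L,\ \ \|y\|_1\le\Lambda L\Big\}.$$
Thus, a state records a few large consumers individually and everything else on a grid that becomes finer with depth. We have $0\in\mathcal B_t$ and
$$|\mathcal B_t|\le|\mathcal C|^K\binom{L+\Lambda L}{L}\le|\mathcal C|^K\,(e+e\Lambda)^L=|\mathcal C|^K\sigma^{-O(L)}.$$

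For a leaf $w$ and $B\in\mathcal B_T$, let $J_w(B)$ be the largest $f_i(a)$ over agents $i$ lying in $w$ and vectors $a\in\mathcal C$ with $\bar a\le B$. This value is zero if no agent lies in $w$. The other agents in the leaf receive the zero vector. For a node $w$ at depth $t<T$ and $B\in\mathcal B_t$, we compute
$$J_w(B)=\max\big\{J_{w0}(B')+J_{w1}(B''):\ B',B''\in\mathcal B_{t+1},\ B'+B''\le B\big\}. \tag{8}$$
For every polynomial and every $B\in\mathcal B_0$, we add a selection attaining $J_{\rm root}(B)$ to the list. By (7) and (8), this selection satisfies $\sum_ia_i\le B$. The number of operations is within the bound in Theorem 8.

### 4.2 Discarding Entries

Fix a selection with $\sum_ia_i^*\le\mathbf 1$, and draw the polynomial uniformly. An *entry* is a pair $(i,g)$ with $a^*_{ig}>0$. We denote its level and height by $\lambda_{ig}$ and $h_{ig}$. Let $\ell_g=\sum_i\bar a^*_{ig}$, and let $C_g$ be the smallest multiple of $\xi$ that is at least $\ell_g+\sigma/2$. By (7),
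$$\ell_g+\sigma/2\ \le\ C_g\ \le\ \sum_ia^*_{ig}+\sigma\ \le\ 2. \tag{9}$$

The *size* of agent $i$ is $\phi_i=\|\bar a^*_i\|_1/(2L)$, so that $\sum_i\phi_i\le1$. The agent is *heavy* at depth $t\in\{0,\ldots,T\}$ if $2^t\phi_i>1$, and *light* otherwise. We say that two agents *meet* at depth $t$ if their addresses agree in the first $t$ bits. We discard all entries of agent $i$ if one of the following occurs.

- (a) Another agent has the same address as $i$.
- (b) At least $K$ other agents each meet $i$ at some depth at which they are heavy.
- (c) At some depth $t$, the other agents that are light and meet $i$ at this depth have total size above $2^{-t}(1+2/\sigma)$.

We also discard the single entry $(i,g)$ if the following occurs.

- (d) The sum of $h_{i'g}$ exceeds $C_g$, where the sum runs over the entries $(i',g)$ such that $\lambda_{i'g}\le\lambda_{ig}$ and $i'$ meets $i$ at depth $\lambda_{i'g}$. The sum includes $i'=i$.

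We set $\chi_{ig}=0$ if $(i,g)$ is a discarded entry and $\chi_{ig}=1$ otherwise. The entries that are not discarded are *kept*.

**Lemma 9** *Each entry is discarded with probability at most $\sigma$.*

*Proof.* We condition on $\omega_i$. Any $K\ge4$ of the other addresses remain independent and uniform. We show that each of the four events has probability at most $\sigma/4$.

Event (a) has probability at most $m2^{-T}\le\sigma/4$.

For (b), consider another agent $i'$, and let $t$ be the first depth at which it is heavy, if there is one. It meets $i$ while heavy exactly when it meets $i$ at depth $t$, which has probability $2^{-t}<\phi_{i'}$. A union bound over sets of $K$ agents gives a probability of at most $(\sum_{i'}\phi_{i'})^K/K!\le2^{1-K}=\sigma/4$.

For (c), let $X_t$ be $2^t$ times the total size in question. Its mean is at most one. By pairwise independence, its variance is at most the sum of $2^t\phi_{i'}^2$ over the agents with $2^t\phi_{i'}\le1$. Summing the geometric series for each agent gives $\sum_t\mathrm{Var}(X_t)\le2\sum_{i'}\phi_{i'}\le2$. By Chebyshev's inequality and a union bound over $t$, the probability is at most $2/(2/\sigma)^2\le\sigma/4$.

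For (d), if $\lambda_{ig}=0$, then the sum is at most $\ell_g$ and the event cannot occur. Otherwise, the term $i'=i$ is at most $2\eta\le\sigma/4$. The remaining terms have total mean at most $\ell_g$, since the term for $i'$ appears with probability $2^{-\lambda_{i'g}}$. Terms of level zero are constant, and the others have height at most $2\eta$. So the variance is at most $2\eta\ell_g\le4\eta$. By (9), event (d) requires the remaining terms to exceed their mean by $\sigma/4$. This has probability at most $64\eta/\sigma^2=\sigma/4$. $\square$

### 4.3 Constructing Budgets

We now give each node a budget. The budget pays explicitly for the entries whose levels have been reached and holds a reserve for the entries at deeper levels. The reserve is halved at each step, and it is charged for an entry when the level of that entry is reached. Since every charge lies on the current grid, the budgets never need to be rounded.

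**Lemma 10** *For every choice of the polynomial, $C=(C_1,\ldots,C_L)$ belongs to $\mathcal B_0$ and $J_{\rm root}(C)\ge\sum_if_i(\chi_i\circ a_i^*)$.*

*Proof.* Consider a node $w$ at depth $t$ and a coordinate $g$. We define two sums over the kept entries $(i,g)$ with $\lambda_{ig}\le t$.

- $P_{wg}$ is the sum of $\bar a^*_{ig}$ over those entries for which $i$ lies in $w$.
- $Z_{wg}$ is the sum of $h_{ig}$ over those entries for which $\omega_i$ agrees with $w$ in the first $\lambda_{ig}$ bits.

The budget of $w$ is the vector with coordinates
$$B_{wg}=P_{wg}+2^{-t}(C_g-Z_{wg}). \tag{10}$$
We verify three properties.

First, the reserve is nonnegative. If $Z_{wg}>0$, take an entry $(i,g)$ of largest level in this sum. For any other entry $(i',g)$ in the sum, both $\omega_{i'}$ and $\omega_i$ agree with $w$ in the first $\lambda_{i'g}$ bits. So all of these entries appear in test (d) for $(i,g)$. Since $(i,g)$ is kept, $Z_{wg}\le C_g$.

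Second, the budgets split exactly. For $t<T$, let $H$ be the total height of the kept entries $(i,g)$ of level $t+1$ for which $i$ lies in $w$. Then
$$P_{w0,g}+P_{w1,g}=P_{wg}+2^{-t-1}H,\qquad Z_{w0,g}+Z_{w1,g}=2Z_{wg}+H.$$
Substituting into (10) gives $B_{w0}+B_{w1}=B_w$. At the root, $P_{wg}=Z_{wg}$, so its budget is $C$.

Third, $B_w\in\mathcal B_t$. The reserve is a nonnegative multiple of $2^{-t}\xi$ in each coordinate, and its norm is at most $2^{-t}\cdot2L$ by (9). If no agent in $w$ has a kept entry, then $P_w=0$ and we are done. Otherwise, pick such an agent $i$.

Since (b) does not occur for $i$, at most $K$ agents in $w$ are heavy at depth $t$. Each contributes to $P_w$ its rounded vector with some coordinates set to zero, which is the rounding of a vector in $\mathcal C$. Since (c) does not occur for $i$, the light agents in $w$ have total size at most $2^{-t}(2+2/\sigma)$. Each of their entries in $P_w$ has level at most $t$, so it is a multiple of $2^{-t}\xi$. Thus, the light agents and the reserve together contribute $2^{-t}\xi y$ for some $y\in\mathbb Z_+^L$ with
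$$\xi\|y\|_1\le2L(2+2/\sigma)+2L\le7L/\sigma=\xi\Lambda L.$$
This proves the third property.

By (a), each leaf $w$ contains at most one agent $i$ with a kept entry. All levels are at most $T$, so $B_w\ge\chi_i\circ\bar a^*_i$ and $J_w(B_w)\ge f_i(\chi_i\circ a^*_i)$. Agents without kept entries contribute $f_i(0)=0$. The budgets are feasible choices in (8), and the lemma follows by induction toward the root. $\square$

*Proof of Theorem 8.* For some polynomial, $\sum_if_i(\chi_i\circ a_i^*)$ is at least its expectation. By Lemma 10, the selection listed for this polynomial and the state $C$ has at least this profit. Its consumption is at most $C\le\sum_ia_i^*+\sigma\mathbf 1$ by (9). Lemma 9 gives the bound on $\chi$. $\square$

## 5 Approximation Scheme for Slot Allocation

In this section, we put Sections 3 and 4 together.

*Proof of Theorem 2.* Let $\delta$ be the power of $1/2$ in $(\epsilon/18,\epsilon/9]$, and set $\sigma=\delta^2$ and $q=1/(8\delta)$. We map each $y\in\mathcal A$ to the vector $a$ with $a_g=y_g/(2b_g)$. These vectors form the set $\mathcal C$, and we can take $a_{\min}=1/(2c)$. We let $f_i(a)$ be the answer of the oracle for $F_i$ on the set $S_{D^y}$. By Lemma 5,
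$$\rho\hat F_i(D^y)\le f_i(a)\le\hat F_i(D^y).$$

We compute the list in Theorem 8 and retain the selections that satisfy
$$\sum_i(y_{i1}+\cdots+y_{ig})\le(1+8\delta)\,b_g\qquad\text{for all } g\in[L]. \tag{11}$$
Let $\Phi$ be the largest total profit of a retained selection, and set $Y=(1-8\delta)\Phi$.

To bound $Y$ from below, consider the vectors $y^*_i$ in Lemma 7. By (6) and $(1+\delta)^2\le2$, their images satisfy $\sum_ia^*_i\le\mathbf 1$. Theorem 8 and Lemma 5 give a listed selection with profit at least $\rho(1-\sigma)\mathsf{OPT}$ and $\sum_iy_{ig}\le\sum_iy^*_{ig}+2\sigma b_g$ for all $g$. Since $b_1+\cdots+b_g\le(1+\delta)b_g/\delta$, the left side of (11) for this selection is at most
$$(1+\delta)^2b_g+2\delta(1+\delta)b_g\le(1+8\delta)b_g.$$
So this selection is retained, and $Y\ge(1-8\delta)(1-\delta^2)\rho\,\mathsf{OPT}\ge(1-\epsilon)\rho\,\mathsf{OPT}$.

By (5) and (11), the requests of the best retained selection satisfy the hypothesis of Lemma 6. We thus obtain $q$ allocations with average welfare at least $Y$, which shows that $Y\le\mathsf{OPT}$. We query the oracles on all of them and return the one with the largest reported welfare. Its true welfare is at least $\rho Y$.

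We make at most $m(8^L+q)$ oracle calls. The operation count follows from Theorem 8 with $|\mathcal C|\le8^L$, $L=O(\epsilon^{-1}\log2c)$ and $K=O(\log\epsilon^{-1})$. $\square$

## 6 Lower Bounds

In this section, we show that Theorem 1 leaves little room for improvement when $d=2$. We use the following gap problem with constants $\alpha>0$ and $\kappa$. We are given a formula with $Q$ clauses of at most three literals, where each variable occurs at most $\kappa$ times. We must distinguish satisfiable formulas from those in which every assignment violates at least $\alpha Q$ clauses.

This problem is NP-hard for suitable constants (Papadimitriou and Yannakakis 1991, Arora et al. 1998). We use Gap-ETH (Dinur 2016, Manurangsi and Raghavendra 2017) in the following form: for suitable $\alpha$, $\kappa$ and $\nu>0$, no deterministic algorithm solves the gap problem in time $O(2^{\nu Q})$. The bound on occurrences can be imposed through the linear-size reduction of Papadimitriou and Yannakakis (1991).

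**Theorem 11** *Consider problem (2) with $d=2$, one price for each product and all dissimilarity parameters equal to $1/2$.*

1. *The problem is strongly NP-hard, and it has no fully polynomial-time approximation scheme unless P = NP. This holds even if all revenues are one and the weights depend only on the slot and satisfy (1).*
2. *Under Gap-ETH, there is no function $f$ for which a deterministic algorithm obtains a $1-\epsilon$ fraction of $z^*$ in time $f(\epsilon)I^{o(1/\epsilon)}$ on all instances that satisfy (1).*
3. *If (1) is dropped, then it is NP-hard to obtain a $1-\epsilon$ fraction of $z^*$ for some constant $\epsilon>0$.*

*Proof of Part 1.* We reduce from the strongly NP-complete 3-partition problem (Garey and Johnson 1979). It asks whether positive integers $\theta_1\ge\cdots\ge\theta_{3m}$ with sum $mW$ can be split into triples with sum $W$. Create $m$ nests with three products each. Every product has weight $\theta_s$ in slot $s$, and $v_0=1$. If the slots given to nest $i$ have total weight $y_i$, then the expected revenue is $X/(1+X)$, where
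$$X=\sum_i\sqrt{y_i}=\sum_i\frac{y_i+W-(\sqrt{y_i}-\sqrt W)^2}{2\sqrt W}.$$
A 3-partition gives $X=m\sqrt W$. If there is none, then every display has some integer $y_i\ne W$, and $y_i\le mW$. Hence $X\le m\sqrt W-1/(8mW^{3/2})$. The relative gap in expected revenue is inverse polynomial in $m$ and $W$, which proves both claims. $\square$

For the other two parts, we make a nest choose among alternative groups of products. Suppose that there are at most $m$ nests and that the products of each nest are divided into *modes* $o=1,\ldots,J$, where nests may have fewer than $J$ modes. Each product has a set of admissible slots and a *base weight* $\tau\ge\tau_{\min}$. The total base weight of each mode is at most $\bar A$, where $\bar A\ge1$.

Given $\zeta\in(0,1)$, set $M=\lceil2\bar A/(\zeta\tau_{\min})\rceil$ and $v_0=\lceil2mM^J\bar A/\zeta\rceil$. A product of mode $o$ has revenue $M^{-o}$. Its preference weight is $M^{2o}\tau$ in admissible slots and zero elsewhere.

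Consider choosing one mode in each nest and assigning some products of these modes to distinct admissible slots. Let $A_i$ be the base weight assigned in nest $i$, and let $X^*$ be the largest possible value of $\sum_i\sqrt{A_i}$.

**Lemma 12** *We have $X^*/(1+\zeta)\le v_0z^*\le(1+\zeta)X^*$.*

*Proof.* For any display, $\sum_iV_i\le2mM^J\bar A\le\zeta v_0$. So $v_0\Pi$ lies between $\sum_iV_iR_i/(1+\zeta)$ and $\sum_iV_iR_i$. If nest $i$ shows base weight $A_{io}$ of mode $o$ in admissible slots, then
$$V_iR_i=\frac{\sum_oM^oA_{io}}{\sqrt{\sum_oM^{2o}A_{io}}}.$$
With one mode in use, this equals $\sqrt{A_{io}}$, which gives the lower bound. In general, let $o$ be the highest mode with $A_{io}>0$. The lower modes add at most $2M^{o-1}\bar A\le\zeta M^oA_{io}$ to the numerator. So $V_iR_i\le(1+\zeta)\sqrt{A_{io}}$, and keeping the highest mode in each nest gives the upper bound. $\square$

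Given a formula, a *conflict* is a pair of occurrences of one variable with opposite signs. Each occurrence is in fewer than $\kappa$ conflicts, so there are at most $2\kappa Q$ conflicts. We may assume that there is at least one. If we pick one occurrence in each clause, then a conflict is *active* when both of its occurrences are picked.

A satisfiable formula has a pick without active conflicts. In the other case of the gap problem, every pick has at least $\alpha Q$ active conflicts. Indeed, deleting one clause for each active conflict leaves clauses that can be satisfied together.

*Proof of Part 2.* Fix an integer $m$ and let $Q\ge m$. Arrange the conflicts in rows $g=1,\ldots,H$, where $H=\lceil2\kappa Q/m\rceil$ and each row has at most $m$ conflicts. Going through the rows in order, create two consecutive blocks of $2^g$ slots for each conflict in row $g$.

Divide the clauses into $m$ groups of at most $\lceil Q/m\rceil$ clauses, and create a nest for each group. A mode is a pick for the clauses of the group. For each conflict in row $g$ and each of its occurrences that lies in the group, the mode has $2^g$ products of base weight $2^{-g}$. Their *deadline* is the end of the first block of the conflict if the occurrence is picked, and the end of the second block otherwise. The admissible slots are those up to the deadline, so (1) holds. Nests without products are omitted.

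All modes of nest $i$ have the same total base weight $n_i\le\bar A$, where $\bar A=6\kappa Q/m$. Put $\Gamma=\sum_i\sqrt{n_i}\le m\sqrt{\bar A}$.

If the formula is satisfiable, choose modes without active conflicts. At most one occurrence of each conflict needs its first block, so all products of these modes can be assigned and $X^*=\Gamma$.

In the other case, any choice of modes has active conflicts in at least $\alpha Q/m$ rows. Let $t$ be the end of the first block of an active conflict in row $g$. Each earlier conflict has exactly as many products as slots, so $t+2^g$ products of the chosen modes have deadlines at most $t$. If $e_{g'}$ of the products from row $g'$ are unassigned, then $e_1+\cdots+e_g\ge2^g$. Dividing by $2^g$ and adding over the rows with active conflicts gives
$$\frac{\alpha Q}{m}\ \le\ \sum_g2^{-g}\sum_{g'\le g}e_{g'}\ \le\ 2\sum_{g'}2^{-g'}e_{g'}\ =\ 2\sum_i(n_i-A_i).$$
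Since $\sqrt{n_i}-\sqrt{A_i}\ge(n_i-A_i)/(2\sqrt{\bar A})$, we obtain $X^*\le(1-\theta)\Gamma$ with $\theta=\alpha/(24\kappa m)$.

Take $\zeta=\epsilon=\theta/8$. By Lemma 12, a display with a $1-\epsilon$ fraction of $z^*$ has $v_0\Pi\ge(1-\theta/4)\Gamma$ in the first case and $v_0\Pi\le(1-7\theta/8)\Gamma$ in the second. So it decides the gap problem. For fixed $m$ and large $Q$, the numbers of slots, modes and products and the bit lengths of the data are all $2^{O(Q/m)}$, where the constant depends only on $\kappa$. Since $1/\epsilon=\Theta(m)$, a running time of $f(\epsilon)I^{o(1/\epsilon)}$ would be $O(2^{\nu Q})$ for a large enough fixed $m$. This contradicts Gap-ETH. $\square$

*Proof of Part 3.* Create a nest for each clause and a mode for each of its occurrences. Create one slot for each conflict and one for each occurrence. An occurrence in $e$ conflicts is then associated with $e+1\le\kappa$ slots. Its mode has one product for each of these slots, admissible only in that slot and with base weight $1/(e+1)$.

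A satisfiable formula gives $X^*=Q$. In the other case, each active conflict leaves a product unassigned, so $\sum_i(1-A_i)\ge\alpha Q/\kappa$. Using $\sqrt{A_i}\le1-(1-A_i)/2$, we get $X^*\le(1-\alpha/(2\kappa))Q$. Lemma 12 with a small constant $\zeta$ completes the proof. $\square$

## 7 Conclusions

We gave a PTAS for choosing products, prices from finite menus and ranked slots under the nested logit model of any fixed depth. With two levels, its exponent is optimal up to a logarithmic factor under Gap-ETH. The choice model enters the argument only through Section 2. The rest applies to any fractionally subadditive agents who agree on the ranking of the items and can answer value queries.

The scheme establishes what is possible in polynomial time, but its constants are large and we do not propose it as a practical method. Several questions remain open. Our exponent grows with the depth of the tree, and we do not know whether this growth is necessary. Lemma 3 relies on the absence of no purchase options inside the nests. Finally, each of our products occupies exactly one slot, and it would be useful to allow products of different widths on a ranked shelf.
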